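# The Rarest Effective Dimensionality of Continuous-Time Sigmoidal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Saturation divides the parameter space of continuous-time sigmoidal networks (CTSNs) into regions with different numbers $M$ of ACTIVE elements. Beer and Daniels computed the probabilities of these regions and observed that $M=N$ dominates in large $N$-element networks. We ask which $M$ is least likely. We consider logistic networks whose parameters are uniform on fixed ranges that allow an isolated element to be saturated ON. When the coupling range is symmetric about 0, the answer is not $M=0$. It is asymptotic to $x_*N^{2/5}$, where $x_*>0$ does not depend on the ranges. In this case we also find the decay rate of the probabilities at order $N^2$, and show that a fully saturated network typically has only about $1.62\,N^{2/3}$ elements OFF. When the coupling range contains both signs but is asymmetric, the rarest $M$ is of order $N$.

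## 1. Introduction

The elements of neural and genetic networks respond to input over a limited range, and beyond that range they saturate. A standard model with this property is the CTSN

$$\boldsymbol\tau\dot{\mathbf y}=-\mathbf y+\mathbf W\sigma(\mathbf y+\boldsymbol\theta),\qquad \sigma(x)=1/(1+e^{-x}).$$

Beer [2] divided its parameter space into regions $\tilde{\mathcal R}^N_M$ in which $M$ elements are ACTIVE and the rest are saturated ON or OFF. The number $M$ is called the effective dimensionality.

Beer and Daniels [1] gave an algorithm for $P_M\equiv P(\tilde{\mathcal R}^N_M)$ under uniform sampling. They found that $P_N$ rises to 1 with $N$, while all the other curves fall to 0. To our knowledge, neither the rates at which these curves fall nor their eventual order has been determined. Since a large network resists the saturation of even one element, one might expect $M=0$ to end up at the bottom.

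In this paper, we show that it does not. Suppose that the ranges are fixed, that the coupling range is symmetric, and that an isolated element can be saturated ON. Then, as $N\to\infty$:

- $\log P_M=-N^2\Phi(M/N)+o(N^2)$ for an explicit function $\Phi$ (Theorem 1).
- A network conditioned on $M=0$ has about $1.62\,N^{2/3}$ elements OFF, and all the rest ON (Theorem 2).
- $P_M/P_0$ has an explicit asymptotic form for $M=O(N^{2/5})$ (Theorem 3).
- The minimum of $P_M$ is of order $N^{-1/5}P_0$, and it occurs at $M\sim x_*N^{2/5}$ for a universal constant $x_*$ (Theorem 4).

If the coupling range contains both signs but is asymmetric, the minimum moves to $M$ of order $N$ (Theorem 5).

Our analysis treats saturation as a cascade and explores it one element at a time, as is usual for epidemics and bootstrap percolation [3, 4]. Large-deviation rates for related cascades appear in [5–7]. A rate cannot locate our minimum, since the probabilities being compared are exponentially small in $N^2$ but differ only by powers of $N$.

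The volumes that arise are those of Pitman and Stanley [8], and they lead to a random walk above a curved wall [9, 10]. Smith and Meerson [11] predicted by geometrical optics the scaling near a wall that is not locally parabolic. Their exponent for a cubic wall corresponds to our $2/5$. The use of stochastic monotonicity to control such paths is also familiar [12].

## 2. Preliminaries

The couplings $w_{ij}$ ($i\ne j$), self-weights $w_{ii}$ and biases $\theta_i$ are independent and uniform on three fixed nondegenerate intervals. The coupling interval $[w_{\min},w_{\max}]$ has $w_{\min}<0<w_{\max}$. The saturation boundaries of [1] are $\tilde I_L(w)=-2$ and $\tilde I_R(w)=2-w$ for $w<4$, and otherwise

$$\tilde I_L(w),\tilde I_R(w)=\pm2\ln\frac{\sqrt w+\sqrt{w-4}}2-\frac{w\pm\sqrt{w(w-4)}}2 .$$

They satisfy $\tilde I_L<\tilde I_R$ except at $w=4$. We measure couplings in units of $w_{\max}$ and define

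$$\zeta_i^-=\frac{\tilde I_L(w_{ii})-\theta_i}{w_{\max}},\qquad \zeta_i^+=\frac{\tilde I_R(w_{ii})-\theta_i}{w_{\max}},\qquad \beta=2E(\zeta^+-\zeta^-)>0 .$$

Fix $B$ with $|\zeta^\pm|<B$. We make two assumptions, both satisfied by every random ensemble plotted in [1]:

**(A)** $P(\zeta^+<0)>0$, so that an isolated element can be saturated ON.

**(S)** $w_{\min}=-w_{\max}$. This is dropped only in Theorem 5.

The regions are found as follows. Initially all elements are undeclared. The possible inputs to element $i$ from the others form an interval, obtained by giving ON elements output 1, OFF elements output 0, and undeclared elements any output in $[0,1]$. Element $i$ is *ready* to be declared ON if this interval lies above $\zeta_i^+$, and OFF if it lies below $\zeta_i^-$. We declare ready elements until none remain, and those left over are ACTIVE. Declarations only shrink the intervals, so their order does not affect the outcome.

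Let $S_U$ be a sum of $U$ couplings. Let $Y_A$ and $Y'_A$ be the sums of the negative parts $\max(-w,0)$ and positive parts $\max(w,0)$ of $A$ further couplings. If $U$ given elements are ON and $A$ others are undeclared, an element is ready with probabilities

$$p_+(U,A)=P(S_U-Y_A>\zeta^+),\qquad p_-(U,A)=P(S_U+Y_A'<\zeta^-).$$

Under (S), we have $p_-(U,A)=P(S_U-Y_A>-\zeta^-)$.

These are the quantities $1-{}_R\chi^{U,A}$ and ${}_L\chi^{U,A}$ of [1]. To recover the recurrence (7.4) there, take the event that each of $U+D$ labelled elements passes its test with the others in place, and split it according to where the declarations stall. Thus $P_M$ is exactly the probability computed in [1].

Positive constants $c,C$ depend only on the ranges, and $N$ is large. The symbol $\tilde O$ hides a power of $\log N$.

## 3. Overall Approach

Call the moment at which $j$ elements are undeclared *stage* $j$, so that stages run downward from $N$. Let $s_j=+$ or $-$ according as the element declared at stage $j$ is ON or OFF. Let $U_j$ and $D_j$ count the ON and OFF signs at stages greater than $j$. For a given sequence $s$, put

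$$p_\pm[j]=p_\pm(U_j,j-1),\qquad a[j]=1-p_+[j]-p_-[j],$$
$$f_\pm(t)=p_\pm[j]-p_\pm[j+1]\ge0\quad\text{for }j-1<t\le j,$$

with $p_\pm[N+1]=0$.

Give an element that first becomes ready at stage $j$ an independent uniform time in $(j-1,j]$. Always declare the ready element with the largest time. Once an ordered list of elements and their signs is fixed, the condition on each element involves only its own incoming parameters, and its time has density $f_\pm$. The probability of ending with $M$ ACTIVE elements and sequence $s=(s_j)_{j>M}$ is therefore

$$P_M(s)=\frac{N!}{M!}\,a[M]^M\int_{\substack{t_{M+1}<\dots<t_N\le N\\ t_j>j-1}}\ \prod_{j>M}f_{s_j}(t_j)\,dt,\tag{3.1}$$

where $a[0]^0=1$. Considering one order of declaration, or all of them, also gives

$$1\le \frac{P_M}{\max_s a[M]^M\prod_{j>M}p_{s_j}[j]}\le N!\,2^N.\tag{3.2}$$

We will compare (3.1) with the case of constant $f_\pm$, which we call the *flat model*.

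**Lemma 1** (Appendix A.1). *Let $t$ be uniform on $\{t_1<\dots<t_n<n,\ t_j>j-1\}$, and let $Q_i=\#\{j\le i:t_j>i\}$. This set has volume*
$$v_n=(n+1)^{n-1}/n!\sim e^{n+1}/\sqrt{2\pi n^3}.$$
*Moreover, $E\sum_iQ_i\le Cn^{3/2}$, and $EQ_i\le C\sqrt i$ for $i\le n/2$. The process $Q_{\lfloor nu\rfloor}/\sqrt n$ converges in law to a standard Brownian excursion.*

**Lemma 2.** *The uniform law on a nonempty set $\{x_1<\dots<x_n<y,\ x_j>l_j\}$ increases stochastically when the floors $l_j$ and the ceiling $y$ are raised.*

*Proof.* If $x$ lies in the lower set and $x'$ in the upper one, then $x\wedge x'$ lies in the lower set and $x\vee x'$ in the upper one. Preston's theorem [13] states that densities with $g(x)g'(x')\le g(x\wedge x')g'(x\vee x')$ are stochastically ordered. ∎

We work on three successively finer scales. Equation (3.2) gives $\log P_M$ to order $N^2$. The last $m_0$ stages determine the number of OFF elements, and the last $m_1$ stages determine $P_M/P_0$. Here

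$$m_0=\lfloor N^{2/3}\log N\rfloor,\qquad m_1=\lfloor N^{0.495}\rfloor,\qquad h=\lceil N^{0.48}\rceil,$$

and $h$ will serve as a tolerance at stage $m_1$.

## 4. Calculating the Decay Rate

Define

$$I(r)=\sup_{t>0}\Big[-(1-r)\log\frac{\sinh t}{t}-r\log\Big(\frac12+\frac{1-e^{-t}}{2t}\Big)\Big],\qquad \Phi(\mu)=\int_\mu^1I(r)\,dr .$$

**Theorem 1.** *Assume (A) and (S). If $M/N\to\mu\in[0,1]$, then $N^{-2}\log P_M\to-\Phi(\mu)$.*

*Proof.* The two logarithms in $I$ are the cumulant generating functions of a term of $S_U$ and a term of $-Y_A$. The first is nonnegative, and $U_j\le N-j$. If $j/N\to r\in(0,1)$, Chernoff's inequality therefore gives $p_\pm[j]\le e^{-NI(r)+o(N)}$ uniformly in $s$.

By Cramér's theorem, the all-ON sequence attains this bound. Along that sequence, (A) gives $p_+[j]\ge p_+(0,N-1)\ge c2^{-N}$, and the local limit theorem gives $a[M]\ge a[1]\ge cN^{-1/2}$. Now use (3.2) and bounded convergence. ∎

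Numerically, $\Phi(0)\approx0.087$. The function $\Phi$ is largest at 0, so at this resolution full saturation does appear to be the rarest outcome.

## 5. Calculating $P_M(s)$

Call $s$ *regular* if $D_{m_0}\le m_0\log N$. Put $\kappa=3/32$ and

$$V_j=\frac{U_j}3+\frac{5j}{48},\qquad \nu_j=\frac{\exp(-j^2/(32V_j))}{4\sqrt{2\pi N/3}} .$$

**Lemma 3** (Appendix A.2). *(a) For all $s$ and $j$,*
$$p_\pm[j]\le C\exp\big(-\kappa j^2/N-\kappa j^2D_j/(2N^2)\big).$$

*(b) For regular $s$ and $j\le m_0$,*
$$f_\pm(j)=\frac{\exp(-j^2/(32V_j))}{4\sqrt{2\pi V_j}}\Big(1+O\big(N^{-1/2}+j/N+j^4/N^3\big)\Big).$$
*Also $a[1]=\beta(1+O(N^{-1/2}))/(2\sqrt{2\pi V_1})$ and $p_\pm[m_0+1]\le C(N/m_0)\nu_{m_0}$.*

For regular $s$ and $j<m_0$, we have $V_j=N/3+\tilde O(N^{2/3})$ and $|V_{j+1}-V_j|\le1$. Hence

$$f_\pm(j)=\nu_j(1+\tilde O(N^{-1/3})),\qquad cj/N\le\log(\nu_j/\nu_{j+1})\le Cj/N,\tag{5.1}$$

and the first estimate also holds at $j=m_0$.

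Let $\mathcal E(s)$ be the integral in (3.1) over the *early* variables $t_j$, $j>m_0$, alone. Let $\mathcal E_+$ be its value for the all-ON sequence.

**Lemma 4** (Appendix A.3). *For every $s$, $\mathcal E(s)\le\mathcal E_+\,(CN)^{D_{m_0}}e^{\tilde O(\sqrt N)}$.*

**Lemma 5.** *Uniformly for regular $s$ and $M\le m_0$,*
$$P_M(s)=\frac{N!}{M!}\,a[M]^M\,\mathcal E(s)\prod_{j=M+1}^{m_0}(e\nu_j)\cdot e^{\tilde O(N^{4/9})}.\tag{5.2}$$
*If $M\le m_1$, the event $t_{m_1+1}>m_1+2h$ carries a uniformly vanishing fraction of $P_M(s)$.*

*Proof.* For the upper bound, drop the constraint $t_{m_0}<t_{m_0+1}$, so that $\mathcal E(s)$ factors out. Set $\bar\nu(t)=\nu_{\min(\lceil t\rceil,m_0)}$ and $g=\max(f_+,f_-)/\bar\nu$. For $j\le m_0$,
$$f_{s_j}(t_j)\le\bar\nu(t_j)g(t_j)\le\nu_jg(t_j).$$
The integral of $\prod g(t_j)$ over ordered variables is at most $\exp\int_M^Ng$. By (5.1) and Lemma 3(b), $\int_M^Ng\le m_0-M+\tilde O(N^{1/3})$.

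For the lower bound, divide $(M,m_0]$ into blocks of length $\lfloor N^{2/9}\rfloor$, the last possibly shorter. Confine each $t_j$ to the block containing $j$. In the flat model, $\sum(\lceil t_j\rceil-j)=\sum Q_i$. So by (5.1), Lemma 1 and Jensen's inequality, a block of length $n$ contributes at least
$$v_n\prod\nu_j\cdot\exp\big(-C(m_0/N)n^{3/2}-\tilde O(nN^{-1/3})\big)\ge\prod(e\nu_j)\cdot e^{-\tilde O(1)}.$$
There are $\tilde O(N^{4/9})$ blocks, which proves (5.2).

Finally, suppose that $t_{m_1+1}>m_1+2h$. For each $j\in(m_1,m_1+h]$, we then have $\bar\nu(t_j)\le\nu_je^{-chm_1/N}$. The upper bound improves by a factor $\exp(-ch^2m_1/N)=\exp(-cN^{0.455})$, and $0.455>4/9$. ∎

**Lemma 6.** *Uniformly for $M\le m_0/2$, irregular sequences contribute $o(P_M)$.*

*Proof.* Consider the sequences with $D_{m_0}=d$, of which there are at most $N^d2^{m_0}$. For each, bound the integral over the late variables by $\prod_{M<j\le m_0}p_{s_j}[j]$, and apply Lemmas 3(a) and 4. Since $m_0^3/N^2\sim\log^3N$, their total contribution is at most
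$$\frac{N!}{M!}\mathcal E_+\exp\Big(-\kappa\sum_{M<j\le m_0}\frac{j^2}N+Cm_0-cd\log^3N\Big).$$
For the all-ON sequence, $j^2/(32V_j)=\kappa j^2/N+O(\log^3N)$ and $a[M]\ge cN^{-1/2}$. By (5.2), it contributes at least
$$\frac{N!}{M!}\mathcal E_+\exp\Big(-\kappa\sum_{M<j\le m_0}\frac{j^2}N-Cm_0\log^3N\Big).$$
Summing the first bound over $d>m_0\log N$ gives the result. ∎

## 6. Calculating the Number of OFF Elements

At any one stage, ON and OFF declarations have the same probability to leading exponential order. However, an ON element adds variance to the inputs of the remaining elements, and this helps them to saturate. The benefit fades only when about $N^{2/3}$ elements remain.

**Theorem 2.** *Assume (A) and (S), and let $M/N^{2/3}\to y\in[0,\infty)$. Conditional on $\tilde{\mathcal R}_M^N$, the number $D$ of OFF elements satisfies*
$$\frac D{N^{2/3}}\to\int_y^\infty\frac{dx}{1+e^{(x^3-y^3)/32}}\quad\text{in probability.}$$
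*For $y=0$, the limit is approximately $1.62$.*

*Proof.* By Lemma 6, we may take $s$ to be regular. Then $a[M]^M=e^{-\tilde O(\sqrt N)}$. Indeed, $a[M]\ge a[1]\ge cN^{-1/2}$ always, and Lemma 3(a) gives $a[M]\ge1-1/N$ when $M>\sqrt N\log N$.

Let $\nu_j^+$ be the all-ON value of $\nu_j$. The OFF signs reduce $V_j$ by $D_j/3$, so
$$\log(\nu_j/\nu_j^+)=-\kappa j^2D_j/N^2+\tilde O(N^{-1/3}).$$
Summing over $M<j\le m_0$ gives
$$\sum_j\log\frac{\nu_j}{\nu_j^+}=-\sum_{i:\,s_i=-}\varepsilon_i+\tilde O(N^{1/3}),\qquad\varepsilon_i=\frac{\min(i,m_0)^3-M^3}{32N^2}.$$

Let $\Pi$ be the law of independent signs under which the odds of OFF are $e^{-\varepsilon_i}$ for $i\le m_0$, and $CNe^{-\varepsilon_i}\le N^{-2}$ for $i>m_0$. Bound $P_M(s)$ above by (5.2) and Lemma 4. Bound $P_M$ below by summing (5.2) over sequences with no early OFF sign, for which $\mathcal E(s)=\mathcal E_+$. This gives
$$P_M(s)/P_M\le e^{\tilde O(\sqrt N)}\,\Pi(s).$$

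Under $\Pi$, the mean of $D/N^{2/3}$ converges to the stated integral. By Chernoff's inequality, a deviation of any fixed size has $\Pi$-probability at most $e^{-c'N^{2/3}}$ for some $c'>0$. This outweighs the prefactor. ∎

## 7. Calculating $P_M/P_0$

Let $\mathbf e_T$ be a standard Brownian excursion of duration $T$, and define

$$\Psi(x,T)=E\exp\Big(-\frac3{16}\int_0^T(x+u)\,\mathbf e_T(u)\,du\Big),\qquad b_M=\frac{(M+\beta-1)^Me^{-M}}{M!},$$

with $b_0=1$.

**Theorem 3.** *Assume (A) and (S). For $x\ge0$, the limit*
$$Z(x)=\lim_{T\to\infty}\Psi(x,T-x)/\Psi(0,T)$$
*exists, and $Z$ is positive and continuous with $Z(0)=1$. If $M/N^{2/5}\to x$, then*
$$P_M/P_0\sim b_M\,e^{x^5/2560}\,Z(x).$$

In particular, $P_M/P_0\to b_M$ for each fixed $M$. The next three subsections prove the theorem, and in them $M\le m_1/8$.

*7.1 Removing the signs*

Condition on the history $(s_j,t_j)_{j>m_1}$. Call it *good* if it is regular and $z\equiv t_{m_1+1}\le m_1+2h$. By Lemmas 5 and 6, good histories carry a fraction $1-o(1)$ of both $P_M$ and $P_0$.

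Fix a good history, and put
$$\gamma=\frac1{32V_{m_1}}\sim\frac\kappa N,\qquad\rho=\frac1{4\sqrt{2\pi V_{m_1}}},\qquad\varphi(t)=e^{-\gamma t^2},\qquad F(t)=\int_0^t\varphi .$$
Whatever the remaining signs are, Lemma 3(b) gives $f_\pm(t)=\rho\varphi(t)(1+O(N^{-1/2}))$ for $t\le z$. Since $a[j+1]-a[j]=f_+(j)+f_-(j)$, it also gives
$$a[M]=2\rho\,\alpha_M(1+O(N^{-1/2})),\qquad\alpha_M=\beta+F(M-1),$$
for $M\ge1$. We put $\alpha_0=1$. A product of at most $m_1$ of these error factors is $1+o(1)$.

Substitute $x_j=F(t_j)$, and define
$$H_M(n,z)=\operatorname{vol}\{x_{M+1}<\dots<x_n<F(z),\ x_j>F(j-1)\},\qquad R(n,z)=\frac{H_0(n,z)}{H_M(n,z)} .$$
Now sum (3.1) over the $2^{m_1-M}$ remaining sign choices. The factor $(2\rho)^{m_1}$ is common to the outcomes $M$ and 0. Given the history, their probabilities are therefore in the ratio

$$(1+o(1))\,\frac{\alpha_M^M}{M!\,R(m_1,z)}.\tag{7.1}$$

*7.2 Removing the history*

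**Lemma 7.** *There is a constant $C_0$ such that, for good histories, $2M\le\ell\le m_1/4$ and $2C_0\le K\le\sqrt\ell$,*
$$R(\ell,\ell)\le R(m_1,z)\le\frac{e^{2K^2\sqrt{M/\ell}}}{1-C_0/K}\,R(\ell,\ell).$$

*Proof.* We may assume $M\ge1$. Let $\Xi(g)$ be the volume available to $x_1,\dots,x_M$ when $x_{M+1}=F(M)+g$. Split this volume according to the number $q$ of coordinates that exceed $F(M)$. This gives $\Xi(g)=\sum_q\xi_qg^q$ with $\xi_q\ge0$.

Thus $R(n,z)$ is the mean of the increasing function $\Xi(x_{M+1}-F(M))$ over the set defining $H_M(n,z)$. Conditioning on $x_{\ell+1}>F(\ell)$ and applying Lemma 2 gives the first inequality.

For the second, take $x$ uniform on the set defining $H_0(m_1,z)$, and let $Q_j=\#\{i\le j:x_i>F(j)\}$. We claim that
$$EQ_j\le C\sqrt j\qquad(j\le m_1/2).\tag{7.2}$$
Let $L$ be the tangent to the concave function $F$ at $j$. Then $L\ge F$, and
$$L(m_1)-F(m_1)\ge cm_1^3/N>2h,$$
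so $L(m_1)\ge F(z)$. Raise the floors to $L(i-1)$ and the ceiling to $L(m_1)$. The result is an affine image of the flat model, and $L(j)=F(j)$. Lemmas 1 and 2 give (7.2).

Put $k=\lfloor K\sqrt\ell\rfloor$. If $x_{\ell+1}>F(\ell+k)$, then $Q_{\ell+k}\ge k$. By (7.2), with probability at least $1-C_0/K$ we therefore have both $x_{\ell+1}\le F(\ell+k)$ and $Q_M\le K\sqrt M$. Let $\Xi_K$ consist of the terms of $\Xi$ of degree at most $K\sqrt M$. Then
$$(1-C_0/K)\,R(m_1,z)\le E\big[\Xi_K(x_{M+1}-F(M));\ x_{\ell+1}\le F(\ell+k)\big],$$
where the mean is now over the set defining $H_M(m_1,z)$.

Dilate the set defining $H_M(\ell,\ell)$ about $F(M)$ by the factor $1+\eta$, where $\eta=k/(\ell-M)\le2K/\sqrt\ell$. This raises its floors. By concavity, it also raises its ceiling to at least $F(\ell+k)$. Condition on $x_{\ell+1}$, and use Lemma 2 together with
$$\Xi_K((1+\eta)g)\le(1+\eta)^{K\sqrt M}\Xi(g).$$
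The last mean is then at most $e^{2K^2\sqrt{M/\ell}}R(\ell,\ell)$. ∎

*7.3 Putting it all together*

In the flat model, $\sum_j(\lceil t_j\rceil^2-j^2)=\sum_i(2i+1)Q_i$. Rounding the times up changes $\prod\varphi(t_j)$ by a factor $e^{O(\ell^2/N)}=1+o(1)$. Hence
$$H_M(\ell,\ell)\sim v_{\ell-M}\,\Omega(M,\ell)\prod_{j=M+1}^\ell\varphi(j),\qquad\Omega(M,\ell)=E\exp\Big(-\gamma\sum_i(2M+2i+1)Q_i\Big),$$
where $Q$ belongs to the flat model of length $\ell-M$.

By Lemma 1 and Jensen's inequality, $e^{-C\ell^{5/2}/N}\le\Omega\le1$. If $M/N^{2/5}\to x$ and $\ell/N^{2/5}\to T>x$, Lemma 1 also gives $\Omega(M,\ell)\to\Psi(x,T-x)$.

Next put $\lambda=\gamma M^2=o(1)$. For $M\ge1$, Taylor expansion gives
$$\log\frac{\alpha_M}{M+\beta-1}=-\frac\lambda3+\frac{2\lambda^2}{45}+O\Big(\lambda^3+\frac\lambda M\Big),\qquad-\sum_{j\le M}\log\varphi(j)=\frac{M\lambda}3+O(\lambda).$$
The terms $M\lambda/3$ cancel, and $2\kappa^2/45=1/2560$. Therefore

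$$\frac{\alpha_M^M}{M!\,R(\ell,\ell)}\sim b_M\exp\Big(\frac{(1+o(1))M^5}{2560N^2}\Big)\cdot\frac{e^Mv_{\ell-M}}{v_\ell}\cdot\frac{\Omega(M,\ell)}{\Omega(0,\ell)}.\tag{7.3}$$

All of these estimates are uniform over good histories.

Now let $M/N^{2/5}\to x$, and take $\ell=\lfloor TN^{2/5}\rfloor$ with $T>2x$. Write
$$u_N=\frac{P_M}{P_0\,b_Me^{x^5/2560}},\qquad Z_T=\Big(1-\frac xT\Big)^{-3/2}\frac{\Psi(x,T-x)}{\Psi(0,T)}\in(0,\infty).$$
Equations (7.1) and (7.3) and Lemma 7 give
$$(1-C_0/K)\,e^{-2K^2\sqrt{x/T}}\,Z_T\le\liminf u_N\le\limsup u_N\le Z_T .$$
Letting $T\to\infty$ and then $K\to\infty$ shows that $u_N$ and $Z_T$ have the same finite positive limit. This holds for every sequence with $M/N^{2/5}\to x$, so a diagonal argument shows that $Z$ is continuous. Theorem 3 follows. ∎

## 8. The Form of $P_M$

Let $M_*$ be any value of $M\in\{0,\dots,N\}$ that minimizes $P_M$.

**Theorem 4.** *Assume (A) and (S). The function*
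$$G(x)=(2\pi x)^{-1/2}e^{x^5/2560}Z(x)$$
*has a unique minimizer $x_*$ on $(0,\infty)$, and*
$$M_*\sim x_*N^{2/5},\qquad P_{M_*}\sim e^{\beta-1}G(x_*)\,N^{-1/5}P_0 .$$
*The function $G$, and hence $x_*$, does not depend on any of the parameter ranges.*

*Proof.* We have $b_M\sim e^{\beta-1}/\sqrt{2\pi M}$ as $M\to\infty$. By Theorem 3, $N^{1/5}P_M/P_0$ tends to $e^{\beta-1}G(x)$ if $M/N^{2/5}\to x>0$, and to infinity if $x=0$. We next show that it also tends to infinity if $M/N^{2/5}\to\infty$. There are three cases.

*Case 1: $N^{2/5}\le M\le m_1/8$.* Take $\ell=2M$ and $K=2C_0$ in Lemma 7. Equations (7.1) and (7.3) and the bounds on $\Omega$ give
$$P_M/P_0\ge cM^{-1/2}\exp\big(M^5/(3000N^2)-CM^{5/2}/N\big).$$
This also shows that $G(x)\to\infty$ as $x\to\infty$.

*Case 2: $m_1/8<M\le m_0$.* Let $s'$ be any of the $2^M$ continuations of a regular sequence $s$ through all remaining stages. Let $\nu_{\rm a}$ and $\nu_{\rm g}$ be the arithmetic and geometric means of its values $\nu_1,\dots,\nu_M$. By (5.1),
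$$a[M]\ge2M\nu_{\rm a}(1-\tilde O(N^{-1/3})).$$
Applying (5.2) to both $s$ and $s'$ then gives
$$P_0(s')\le2^{-M}(\nu_{\rm g}/\nu_{\rm a})^Me^{\tilde O(N^{4/9})}P_M(s).$$

By (5.1), the values of $\log\nu_j$ in the first third of the range exceed those in the last third by at least $cM^2/N$. On one of these thirds, $y_j=\log(\nu_j/\nu_{\rm g})$ therefore satisfies $|y_j|\ge cM^2/N$. Averaging the inequality $e^y\ge1+y+c\min(1,y^2)$ gives
$$\nu_{\rm a}/\nu_{\rm g}\ge1+cm_1^4/N^2.$$
Now $m_1^5/N^2\sim N^{0.475}$. Summing over $s'$ and $s$, and using Lemma 6 for $P_0$, gives $P_M\ge P_0\exp(cN^{0.475})$.

*Case 3: $M>m_0$.* For every $s$, Lemma 3(a) gives $a[M]\ge1/2$ and $\prod_{j\le M}p_{s_j}[j]\le C^Me^{-cM^3/N}$. By (3.2),
$$P_M/P_0\ge\exp(cN\log^3N-CN\log N).$$

It remains to show that $G$ has only one minimizer. Put $\psi(T)=\log\Psi(0,T)\le0$. By the definition of $Z$,
$$\log\Psi(x,T)=\log Z(x)+\psi(T+x)+o(1)\qquad(T\to\infty).$$
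The left side is convex in $x$ by Hölder's inequality.

Suppose that $\log Z$ had a negative second difference with some step $u$. Then the second differences of $\psi$ with step $u$ would eventually exceed a positive constant. This would force $\psi\to+\infty$ along an arithmetic progression, which is impossible.

Hence $\log Z$ is convex, and $\log G$ is strictly convex. Since $G$ is continuous and tends to infinity at both ends, the theorem follows. ∎

The exponent has a simple interpretation. In a network that has almost completely saturated, each further declaration makes about one more element ready. The cascade is therefore critical, and it stops with $M$ elements left with relative probability of order $M^{-1/2}$. Over the last $M$ stages, however, the readiness probabilities depart from a straight line by about $M^3/N$ elements. This departure overtakes the fluctuations, which have size $\sqrt M$, when $M\approx N^{2/5}$.

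This criticality depends on the balance between excitation and inhibition.

**Theorem 5** (Appendix A.4). *Assume (A), and suppose that $w_{\min}<0<w_{\max}$ with $w_{\min}\ne-w_{\max}$. Then there is $\delta>0$ such that $\delta N\le M_*\le(1-\delta)N$ for all large $N$.*

## 9. Conclusions

For fixed ranges satisfying (A), full saturation is never the least likely outcome in a sufficiently large CTSN. With a symmetric coupling range, the rarest dimensionality grows as $N^{2/5}$, and a fully saturated network is almost entirely ON. Neither $x_*$ nor the constant $1.62$ depends on the ranges. The ranges enter the asymptotics of $P_M/P_0$ in Theorem 3 only through the mean normalized width $\beta$.

These results concern the saturation regions of [1, 2], and do not describe the attractors within them. They are also asymptotic, and our error bounds say little about small $N$. We have characterized $x_*$ but have not evaluated it numerically. It would be interesting to do so, and to follow the minimum from $N^{2/5}$ to $N$ as the mean coupling moves away from 0.

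## Appendix

*A.1 Derivation of Lemma 1*

The numbers $n_i$ of points in $(i-1,i]$ have weight $\prod1/n_i!$. Read in reverse, they are the occupation numbers of a uniform parking function, which gives the volume [8]. The sum $\sum Q_i$ is the total displacement of this parking function, whose mean has order $n^{3/2}$ [14].

Equivalently, $Q$ is a random walk with steps $1-\text{Poisson}(1)$, conditioned to stay nonnegative and to end at 0. This event has probability $e^{-n}v_n\ge cn^{-3/2}$. The steps have mean 0 and variance 1, so the excursion limit is the invariance principle of [15].

Let $\Sigma$ be the unconditioned walk. Prepend an upward step and apply the ballot theorem. The probability that $\Sigma$ stays nonnegative and reaches $q$ at time $i$ is then
$$e\,\frac{q+1}{i+1}P(\Sigma_{i+1}=q+1).$$
A centered walk of finite variance started at $q$ stays nonnegative and is at 0 after $k$ steps with probability at most $C(q+1)k^{-3/2}$ [16, Section 2]. For $1\le i\le n/2$, we conclude that
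$$EQ_i\le CE|\Sigma_{i+1}|^3/(i+1)\le C\sqrt i .$$

*A.2 Derivation of Lemma 3*

Let $X=S_U-Y_A$, so that $p_\pm(U,A)\le P(X>-B)$. It has mean $-A/4$ and variance $V=U/3+5A/48$.

(a) Since $\sinh t/t\le e^{t^2/6}$, Hoeffding's lemma shows that $X$ is subgaussian with variance parameter $U/3+A/4$. At stage $j$, this is at most $\bar V=(N-D_j/2)/3$, and $\bar V\ge N/6$. Hence
$$P(X>-B)\le\exp\big(-(A/4-B)_+^2/(2\bar V)\big)\le C\exp\big(-\kappa j^2/(N-D_j/2)\big),$$
which implies (a).

(b) Here $U\sim N$ and $A\le m_0$. Tilt $X$ by $e^{tX}$ with $t=A/(4V)$. Its cumulant generating function $\Lambda$ satisfies
$$\Lambda(t)=-\frac{A^2}{32V}+O\Big(\frac{A^4}{N^3}\Big),\qquad\Lambda'(t)=O\Big(\frac{A^3}{N^2}\Big),\qquad\Lambda''(t)=V\Big(1+O\Big(\frac AN\Big)\Big).$$
The tilted summands are bounded, and at least $N/2$ of them have uniformly bounded densities. The local limit theorem, obtained by Fourier inversion, therefore puts the tilted density within $O(1/N)$ of the corresponding normal density.

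Removing the tilt, the density of $X$ on $[-B-1,B+1]$ is
$$(2\pi V)^{-1/2}e^{-A^2/(32V)}\big(1+O(N^{-1/2}+A/N+A^4/N^3)\big).$$
Similarly, $P(X>-B)\le Ce^{\Lambda(t)}/(t\sqrt N)$ for $A\ge1$. The tail bound gives the estimate for $p_\pm[m_0+1]$. The case $A=0$ of the density gives $a[1]=P(\zeta^-\le S_{U_1}\le\zeta^+)$.

Finally, the declaration at stage $j+1$ moves the lower end of the input interval by the positive or negative part of one coupling. Thus $f_+(j)$ is the probability that $S_{U_{j+1}}-Y_{j-1}$ lies in an independent subinterval of $[-B-1,B+1]$ of mean length $1/4$. By symmetry, the same holds for $f_-(j)$.

*A.3 Derivation of Lemma 4*

Let $m_0\le A<N$ and $U\le U'$. We need four inequalities:

1. $p_+(U,A)\le2p_+(U',A)$.
2. $p_+(U,A)\le(1+1/N)p_+(U',A)$ if $U'\ge3\lceil\sqrt N\rceil$.
3. $p_-(U,A)\le4p_+(U',A)$ if $U'-U\ge d_0$, for a constant $d_0$.
4. $p_-(U,A)\le e^{C\sqrt N}p_+(U,A)$.

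The sum of the extra $U'-U$ couplings is nonnegative with probability at least $1/2$. It exceeds $2B$ with probability at least $1/4$ once $U'-U\ge d_0$. This proves 1 and 3.

For the others, write
$$P(Y_A\le y)=2^{-A}\sum_k\binom Ak u_k(y),$$
where $u_k(y)$ is the volume of $\{x\in[0,1]^k:\sum x_i\le y\}$. Since $u_k(y)\le y^k/k!$, the sum is at most $e^{2\sqrt{Ay}}$.

To prove 2, recall that adding an independent variable to a symmetric unimodal one cannot increase the probability of a centered interval [17]. Hence $P(S_U>y)\le P(S_{U'}>y)$ for $y\ge0$, and so
$$p_+(U,A)\le p_+(U',A)+P(Y_A\le B)\le p_+(U',A)+2^{-A}e^{2\sqrt{AB}}.$$
Let $k=\lceil\sqrt A\rceil$. Require $3k$ terms of $S_{U'}$ to exceed $1/2$, the rest to have a nonnegative sum, and exactly $k$ terms of $Y_A$ to be nonzero. This gives
$$p_+(U',A)\ge2^{-A-1}64^{-k}\binom Ak\ge2^{-A}e^{c\sqrt A\log A},$$
and 2 follows.

To prove 4, we first show that $P(Y_A\le y+B)\le e^{C\sqrt N}P(Y_A\le y)$ for all $y\ge0$. For $y\le B$, compare the bound above with the term $k=0$. For $y>B$, the terms with $k>e^2\sqrt{2Ny}$ sum to at most 1, which is the value of the term $k=0$. For each remaining term, scaling gives
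$$u_k(y+B)\le(1+B/y)^ku_k(y)\le e^{C\sqrt N}u_k(y).$$
It follows that
$$p_-(U,A)\le P(Y_A\le|S_U|+B)\le2e^{C\sqrt N}P(S_U\ge Y_A).$$
By (A), the last probability is at most $Cp_+(U,A)$.

Now let $\pi_j=p_+(N-j,j-1)$. For a set $\mathcal J$ of early stages, let $\operatorname{Vol}(\mathcal J)$ be the volume of the vectors $(x_j)_{j\in\mathcal J}$ that decrease with $j$ and satisfy $0<x_j<\pi_j$. The substitution $x=\int_t^Nf_+$ shows that $\mathcal E_+$ is the volume for the set of all early stages.

Call an early stage *exceptional* if it is OFF or is among the first $3\lceil\sqrt N\rceil$ stages. Let $n\le D_{m_0}+3\lceil\sqrt N\rceil$ be the number of exceptional stages, and let $\mathcal J$ be the set of the other early stages.

In $\mathcal E(s)$, drop the ordering constraints on the exceptional variables, each of which then integrates to $p_{s_j}[j]$. Apply 1 and 4 to the first $d_0$ OFF stages, 3 to the later OFF stages, and 1 to the exceptional ON stages. On $\mathcal J$, make the same substitution and apply 2. This gives
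$$\mathcal E(s)\le4^ne^{C\sqrt N}(1+1/N)^N\operatorname{Vol}(\mathcal J)\prod_{j\text{ exceptional}}\pi_j .$$
The last two factors form the volume of a product set. Sorting coordinates maps this set into the one defining $\mathcal E_+$, and is at most $N^n$-to-one. Their product is therefore at most $N^n\mathcal E_+$, which proves the lemma.

*A.4 Derivation of Theorem 5*

Let $L_M$ be the logarithm of the maximum in (3.2), so that $\log P_M=L_M+O(N\log N)$ and $L_0\le0$. Let $q=P(w<0)$. By (A), we always have $p_+[j]\ge p_+(0,N-1)\ge e^{-CN}$.

*Few ON elements are not optimal.* Declare $U=\lfloor\eta N\rfloor$ elements ON and all later ones OFF. Require all $U$ couplings to be below $w_{\min}/2$, and exactly $k$ of the other $A$ to be positive. For $k\le\min(A,\,|w_{\min}|U/(4w_{\max}))$, this gives
$$p_-(U,A)\ge(q/2)^U\binom Ak(1-q)^kq^{A-k}.$$
Take $k$ maximal when $A\ge N/2$, and $k=0$ otherwise. For a small fixed $\eta$, we obtain
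$$L_0/N^2\ge\tfrac12\log q+c\eta\log(1/\eta)-C\eta>\tfrac12\log q .$$

On the other hand, Chernoff's inequality gives
$$p_-(U,A)\le e^{t(B+CU)}\big(Ee^{-t\max(w,0)}\big)^A,$$
and the expectation tends to $q$ as $t\to\infty$. Choose $t$ large and then $\epsilon$ small. Every sequence with fewer than $\epsilon N$ ON signs at stages greater than $\epsilon N$ then satisfies
$$\sum_{j>\epsilon N}\log p_{s_j}[j]\le L_0-cN^2.\tag{A.1}$$

*An intermediate value.* Let $M=\lfloor\mu N\rfloor$, with $\mu$ fixed and much smaller than $\epsilon$. A sequence with $U_M<\epsilon N$ is covered by (A.1).

If $U_M\ge\epsilon N$, then $S_{U_M}$ has a mean of order $N$ that dominates the contribution of the undeclared elements. Hoeffding's inequality gives $a[M]\le e^{-cN}$. It also shows that the sequence can be continued to the end with the sign of $Ew$, with $p_{s_j}[j]\ge1/2$ at each further stage. In either case, we obtain $L_M\le L_0-c_1N^2$ for a constant $c_1>0$.

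*The two ends.* By (A.1), an optimal sequence for $L_0$ has $U_j\ge\epsilon N$ at every stage $j\le\epsilon N$. Stop it at a stage $M\le\delta N$, where $\delta\le\epsilon$. The coupling density dominates a fixed multiple of a symmetric uniform density, so
$$a[M]\ge P(\zeta^-\le S_{U_M}\le\zeta^+)\ge e^{-CN}.$$
Hence $L_M\ge L_0-C\delta N^2$.

For $M\ge(1-\delta)N$ and small $\delta$, the all-ON sequence has $a[M]\ge1/2$ by the law of large numbers. Hence $L_M\ge-C\delta N^2\ge L_0-C\delta N^2$. Choosing $C\delta<c_1$ excludes both ends and proves the theorem.
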